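\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Piv}{\mathcal{P}}
\newcommand{\CI}{\mathcal{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tp}{^{\intercal}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\title{\bf Exact selective inference via convex optimization,
asymptotically optimal for designs\\ with independent entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Panigrahi and Taylor replaced MCMC sampling after a randomized LASSO by a convex
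barrier problem, without a guarantee of coverage. The exact closed-form pivot found
later gives up power. We show that convex optimization can deliver both coverage and
power. We work with Gaussian errors of known variance and the data-carving
randomization. Conditioning on the solution path of a barrier problem gives intervals
with exact conditional coverage whenever the selected columns are linearly
independent, and they are never longer than those of data splitting. Suppose further
that the design has independent standardized sub-Gaussian entries,
$\log p\le n^{1/5}$, the randomization level is fixed, and the selected model is well
conditioned. Its size may be proportional to $n$. For bounded signal-to-noise ratio
and a mild bound on the penalty, the exact intervals then agree asymptotically with
the optimal conditional intervals for all but a vanishing fraction of the selected
coefficients. The key is one extra scalar variable in the barrier problem. Under the
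same design conditions, and uniformly over signals and selection events, the enlarged
convex problem recovers the exact selective MLE in mean square and gives closed-form
intervals with asymptotically exact conditional false coverage rate. In proportional
dimensions, no separable convex barrier chosen without the response recovers this MLE
uniformly.
\end{abstract}

\section{Introduction}

Inference for a model learned from the data can be made valid by conditioning on the
outcome of selection \cite{LSST,FST}. Randomizing the selection keeps the resulting
intervals short \cite{TT,KL}. The theory of exponential families identifies the
intervals one would like to report: those that invert the uniformly most powerful
unbiased one-sided conditional tests \cite{FST}. We call them the \emph{oracle}
intervals. They involve a Gaussian integral over an orthant whose dimension is the
size of the selected model, and they are usually approximated by sampling.

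Panigrahi and Taylor \cite{PT} proposed to solve a convex problem instead. They proved
consistency of the resulting estimate in fixed dimension and listed uniform coverage
as a question for future work. Panigrahi, Fry and Taylor \cite{PFT} later observed that
these intervals can undercover in high dimensions. They obtained an exact pivot by
conditioning on more, at a price in power. This paper asks whether a method based on
convex optimization has to give up either coverage or power.

\medskip\noindent\textbf{An informal overview.}
Suppose that $d$ variables are selected from $n$ observations and that their Gram
matrix is $Q$. Given the response and the selection event, the vector $O$ of absolute
LASSO coefficients is a $N(m,Q^{-1})$ vector conditioned to be positive, with $m$
known. The method of \cite{PT} minimizes $\frac12(o-m)\tp Q(o-m)$ plus a barrier for
the constraints $o>0$. We use a particular barrier $\B$ and let the problem choose its
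scale $r$:
\begin{equation}\label{prog}
\underset{o>0,\ r>0}{\text{minimize}}\quad
F(o,r)=\frac12(o-m)\tp Q(o-m)+\sum_{j=1}^d\B(ro_j)+\frac n2r^2-(n-d)\log r .
\end{equation}
This problem is jointly convex. For designs with independent entries and
well-conditioned $Q$, its solution determines nearly all the marginals of $O$ up to a
vanishing error, simultaneously for every selected set and every $m$
(Theorem~\ref{t:marg}). The selective MLE and the oracle intervals follow
(Theorems~\ref{t:est} and~\ref{t:ci}).

To free validity from assumptions on the design, we then condition on a curve through
$O$, the solution path of a second barrier problem built from \eqref{prog}. The
resulting pivot is exact (Theorem~\ref{t:exact}). Under the design assumptions, with
bounded signal-to-noise ratio and a mild bound on the penalty, the extra conditioning
costs nothing asymptotically for nearly all coefficients (Theorem~\ref{t:eff}).

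\medskip\noindent\textbf{Comparison with common baselines.}
Proposition~\ref{p:piv} shows that the following methods use one formula for the
$j$th pivot. They differ only in the law that they assign to $O_j$.

\begin{center}\small
\begin{tabular}{|l|l|l|l|}\hline
Method & Law assigned to $O_j$ & Coverage & Computation\\ \hline\hline
Split \cite{RY} & point mass & exact & closed form\\ \hline
Line \cite{PFT} & conditional on a line & exact & one-dimensional integrals\\ \hline
Oracle \cite{FST} & true marginal & exact & $d$-dimensional integrals\\ \hline
Section~\ref{s:main} & truncated normal & asymptotic, on average & one convex problem\\ \hline
Section~\ref{s:exact} & conditional on a path & exact & path of convex problems\\ \hline
\end{tabular}
\end{center}

\noindent\textbf{Other related work.}
Sampling and learned transport maps for selective inference are developed in
\cite{Liu,LP,HL}. Intervals after the LASSO without randomization are studied in
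proportional dimensions in \cite{Poi}. We know of no earlier sampling-free method
that is proved to match the oracle intervals when the selected model has size
proportional to $n$ and its columns are not orthogonal.

The variable $r$ supplies the Onsager correction of Thouless, Anderson and Palmer
\cite{TAP}, and \eqref{prog} is a convex parametrization, for the orthant, of the
linear-model free energy in \cite{KMTZ}. Rigorous results on this free energy and on
posterior marginals in regression include \cite{QS,CFLM,SS}. They concern a response
drawn from a model. Here the columns are chosen by the data and the conditioning event
may be arbitrarily rare, so we need a statement that holds for all subsets and all
responses at once. We obtain it by leaving out about $\sqrt d$ columns at a time,
where the usual cavity argument leaves out one. The barrier $\B$ is a Gaussian version
of the entropic barrier \cite{BE}. Section~\ref{s:exact} borrows the change of
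variables of randomize-then-optimize \cite{RTO} and the idea that an inverse Hessian
can serve as a Stein kernel \cite{Fathi}.

Section~\ref{s:uni} derives the barrier in one dimension. Sections~\ref{s:main}
and~\ref{s:exact} give the closed-form and the exact methods. Section~\ref{s:multi}
treats multiple queries, and Section~\ref{s:disc} discusses limitations. Proofs are in
the Appendix.

\section{The Barrier: A First Example}\label{s:uni}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. In the
file drawer problem, a $N(h,1)$ variable is reported only if it is positive. The
reported variable has density at zero, mean and variance
\[
g(h)=\phi(h)/\Phi(h),\qquad x(h)=h+g(h),\qquad V(h)=x'(h)=1-x(h)g(h).
\]
The map $x$ increases from $\R$ onto $(0,\infty)$. Define the barrier by
\[
\B(x(h))=-\log\Phi(h)-\tfrac12g(h)^2,\qquad\text{so that}\qquad \B'(x(h))=-g(h).
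\]
The minimizer of $\frac12(o-h)^2+\B(o)$ is $x(h)$. In one dimension, therefore, the
barrier problem returns the conditional mean exactly.

\begin{proposition}\label{p:cvx}
The function $(o,r)\mapsto\B(ro)$ is jointly convex on $(0,\infty)^2$. If $Q\succ0$
and $d<n$, then \eqref{prog} has a unique solution $(o^*,r^*)$. With $h_j$ defined by
$x(h_j)=r^*o_j^*$, it is characterized by
\begin{equation}\label{stat}
\{Q(o^*-m)\}_j=r^*g(h_j),\qquad (r^*)^2=1-\frac1n\sum_{j=1}^dV(h_j).
\end{equation}
\end{proposition}

Write $\nu(u,a)$ for a normal law of precision $a$, truncated to $(0,\infty)$ and
located so that its mean after truncation is $u$. With $x(h)=u\sqrt a$, its moment
generating function is
\begin{equation}\label{mgf}
M(\Delta)=\exp\Big(\frac{h\Delta}{\sqrt a}+\frac{\Delta^2}{2a}\Big)
\frac{\Phi(h+\Delta/\sqrt a)}{\Phi(h)} .
\end{equation}
We also need the Stein kernel of the reported variable, $T_h(s)=1-g(h)/g(h-s)$ for
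$s\ge0$. It increases from $T_h(0)=0$ towards $1$. Since $g'=-xg$,
\begin{equation}\label{stein}
T_h'(s)=\{1-T_h(s)\}\,x(h-s)=\{1-T_h(s)\}\{x(h)-s\}+T_h(s)g(h).
\end{equation}
Hence $0\le T_h'\le x(h)$, and integration by parts shows that $T_h$ has mean $V(h)$
under $\nu(x(h),1)$.

\section{Inference Post a Randomized LASSO}\label{s:main}

\subsection{Framework under linear regression}

Let $X\in\R^{n\times p}$ and $y\sim N(\mu,\sigma^2\Id)$, with $\mu\in\R^n$ arbitrary
and $\sigma$ known. Draw $\zeta\sim N(0,\Id)$ independently and solve
\begin{equation}\label{query}
\underset{v\in\R^p}{\text{minimize}}\quad
\tfrac12\|y-Xv\|^2+\lambda\|v\|_1-(X\tp\zeta)\tp v .
\end{equation}
This is the query of \cite{PT} with no ridge term and with the data-carving
randomization of \cite[Section 3.3]{PFT}. Unit variance for $\zeta$ is a choice of
units.

Fix a set $E$ of $d\ge1$ linearly independent columns and a vector of signs. The
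\emph{selection event} is that \eqref{query} has a solution with this support and these
signs, and that the inactive entries of the subgradient of the penalty lie in
$(-\lambda,\lambda)$. We assume it has positive probability. Absorb the signs into the
columns of $X_E$, and put
\[
Q=X_E\tp X_E,\quad \rho_j=1/(Q^{-1})_{jj},\quad \widehat\beta=Q^{-1}X_E\tp y,\quad
\eta=X_E\tp y-\lambda\mathbf 1,\quad m=Q^{-1}\eta .
\]
The target is $\beta=Q^{-1}X_E\tp\mu$.

Let $O=m+Q^{-1}X_E\tp\zeta$. By the K.K.T.\ conditions, the selection event is the
intersection of $\{O>0\}$ with an event determined by the projection of $y+\zeta$
orthogonal to $X_E$. That projection is independent of $(\widehat\beta,O)$. After
selection, $(\widehat\beta,O)$ therefore has density proportional to
\begin{equation}\label{joint}
\exp\Big\{-\frac1{2\sigma^2}(\widehat\beta-\beta)\tp Q(\widehat\beta-\beta)
-\frac12(o-m)\tp Q(o-m)\Big\}1\{o>0\}.
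\end{equation}
Probabilities involving $y$ and $O$ are from now on conditional on $X$ and on the
selection event. Given $y$, the vector $O$ has the law
\[
\pi_\eta(do)\propto\exp(-\tfrac12o\tp Qo+\eta\tp o)\,1\{o>0\}\,do .
\]
Denote its mean by $u$ and its $j$th marginal density by $\pi_j$.

\subsection{Soft-truncated likelihood for one coefficient}

For a law $\nu$ with moment generating function $M_\nu$, and for $b\in\R$, define
\begin{equation}\label{pivot}
\begin{aligned}
p_j(\Delta)&=\exp\Big\{\Delta\Big(\frac{b-\widehat\beta_j}{\sigma^2}-m_j\Big)
-\frac{(1+\sigma^{-2})\Delta^2}{2\rho_j}\Big\}M_\nu(\Delta),\\
\Piv_j(b;\nu)&=\int_{-\infty}^0p_j(\Delta)\,d\Delta\Big/\int_{-\infty}^\infty p_j(\Delta)\,d\Delta .
\end{aligned}
\end{equation}
Let $\CI_j(\nu)=\{b:\alpha/2\le\Piv_j(b;\nu)\le1-\alpha/2\}$, where $\alpha\in(0,1)$.

\begin{proposition}\label{p:piv}
(i) Let $A$ be a function of $(O,\eta_{-j})$, and let $\nu$ be the law of $O_j$ given
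$(y,A)$. Almost surely $p_j$ is integrable for all $b$. Moreover $\Piv_j(\beta_j;\nu)$
is the distribution function of $\eta_j$ given $(\eta_{-j},A)$, evaluated at the
observed value. In particular it is uniform on $(0,1)$.

(ii) For any $\nu$ such that $p_j$ is integrable for all $b$, the set $\CI_j(\nu)$ is
an interval of length at most $2\Phi^{-1}(1-\alpha/2)\,\sigma\sqrt{(1+\sigma^2)/\rho_j}$.
\end{proposition}

A constant $A$ gives the oracle interval $\CI_j(\pi_j)$. Taking $A=O$ gives data
splitting in the form of \cite{RY}, which uses the statistic
$\widetilde\beta=\widehat\beta+\sigma^2(m-O)$. This statistic is
$N(\beta,\sigma^2(1+\sigma^2)Q^{-1})$ and independent of $O$, and its interval attains
the bound in (ii). That bound is the inequality of Kivaranovic and Leeb \cite{KL},
stated for a general $\nu$.

\subsection{Inference from one convex problem}

Fix $\kappa>1$. Below, $C$ and $c$ are positive constants that depend only on
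$\kappa$ and $\alpha$.

\medskip\noindent\textbf{Assumption D.} The entries of $X$ are independent, with mean
$0$, variance $1/n$ and $\E\exp(nX_{ij}^2/\kappa)\le2$. Also $\log p\le n^{1/5}$ and
$1/\kappa\le\sigma\le\kappa$.

\medskip
Call a signed set $E$ \emph{admissible} if $1\le d\le(1-1/\kappa)n$ and the
eigenvalues of $Q$ lie in $[1/\kappa,\kappa]$. This can be checked after selection. By
the usual restricted isometry bound, with high probability all sets with
$d\log(ep/d)\le cn$ are admissible. In particular, $d$, $n$ and $p$ may all be
proportional. Put $\delta=n^{-1/4}\log(np)$, so that $\delta\le Cn^{-1/20}$.

\begin{theorem}\label{t:marg}
Under Assumption D there is an event $\Omega$, depending only on $X$ and of probability
at least $1-C/n$, on which the following holds for every admissible $E$ and every
$m\in\R^d$. If $(r^*)^2\le a_j\le\max\{(r^*)^2,\rho_j\}$ for all $j$, then
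\[
\frac1d\sum_{j\in E}\W_1\big(\pi_j,\nu(o_j^*,a_j)\big)^2\le C\delta^2 ,
\]
where $\W_k$ denotes the Wasserstein distance of order $k$. In particular,
$\|o^*-u\|^2\le Cd\delta^2$.
\end{theorem}

The same event $\Omega$ is used in all later statements. Because it is uniform, $\mu$
may depend on $X$ in any way, and no lower bound on the probability of selection is
needed.

In our setting the estimating equation of \cite[Theorem 2]{PT} reads
$\widehat\beta+\sigma^2(m-o)$, where $o$ solves a barrier problem. Two exact estimates
have this form. One is the maximizer $\widehat\beta^{\rm mle}$ of the exact conditional
likelihood of $\widehat\beta$. The other is the minimum variance conditionally unbiased
estimate
$\widehat\beta^{\rm unb}=\E[\widetilde\beta\mid y]=\widehat\beta+\sigma^2(m-u)$, as in
\cite{CS,TT}. Let $o^\dagger$ solve \eqref{prog} with $\B(ro_j)$ replaced by
$\B(ro_j/\sqrt{1+\sigma^2})$.

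\begin{theorem}\label{t:est}
Under Assumption D, on $\Omega$, for every admissible $E$ and all $y$ and $\lambda$,
\[
\|\widehat\beta+\sigma^2(m-o^*)-\widehat\beta^{\rm unb}\|^2\le Cd\delta^2,\qquad
\|\widehat\beta+\sigma^2(m-o^\dagger)-\widehat\beta^{\rm mle}\|^2\le Cd\delta^2 .
\]
\end{theorem}

A better choice of barrier cannot replace the variable $r$.

\begin{proposition}\label{p:no}
Under Assumption D, on $\Omega$, let $E$ be admissible with $d\ge n/\kappa$ and
$n\ge C$. Let $B_1,\dots,B_d$ be differentiable convex functions on $(0,\infty)$ with
$B_j'(0+)=-\infty$. They may depend on $X$ and $E$, but not on $y$. Let $o^B$ minimize
$\frac12(o-m)\tp Q(o-m)+\sum_jB_j(o_j)$. Then
\[
\sup_y\|\widehat\beta+\sigma^2(m-o^B)-\widehat\beta^{\rm mle}\|^2\ge cd,
\]
and the same holds with $\widehat\beta^{\rm unb}$ in place of $\widehat\beta^{\rm mle}$.
\end{proposition}

For intervals, put $\widehat\nu_j=\nu(o_j^*,\max\{(r^*)^2,\rho_j\})$. By \eqref{mgf},
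the function $p_j$ is then a Gaussian density times one factor $\Phi$. This is the
univariate soft-truncated likelihood of \cite[Section 2]{PT}.

\medskip\noindent\textbf{Algorithm 1.} Solve \eqref{prog} once. For each $j\in E$,
substitute $\widehat\nu_j$ in \eqref{pivot} and report $\CI_j(\widehat\nu_j)$.

\begin{theorem}\label{t:ci}
Under Assumption D, on $\Omega$, the following hold for every admissible $E$ and every
$\lambda$.

(i) For every $y$, the endpoints of $\CI_j(\widehat\nu_j)$ are within $Cn^{-c}$ of
those of the oracle interval, for all but a fraction $Cn^{-c}$ of the indices
$j\in E$. The oracle intervals have lengths in $[c,C]$.

(ii) For every $\mu\in\R^n$,
\[
\frac1d\sum_{j\in E}\Big|\Prob\big(\beta_j\in\CI_j(\widehat\nu_j)\big)-(1-\alpha)\Big|\le Cn^{-c}.
\]
\end{theorem}

The value $r^*$ measures what the other selection constraints cost. When $h_j$ is
large, the factor $\Phi$ is negligible. The interval is then a normal interval with
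variance
\[
\frac{\sigma^2}{\rho_j}+\sigma^4\Big(\frac1{\rho_j}-\frac1{(r^*)^2}\Big)_+ ,
\]
compared with $\sigma^2/\rho_j$ for the naive interval and
$(\sigma^2+\sigma^4)/\rho_j$ for splitting.

\section{Exact Inference Along a Barrier Path}\label{s:exact}

Partition $E$ by a fixed rule into at most $\lceil\sqrt d\rceil$ blocks, each of size
at most $\lceil\sqrt d\rceil$. Fix $j$, let $I$ be its block, and put $J=E\setminus I$
and $H=\log n$.

\medskip\noindent\textbf{Algorithm 2.}
\begin{enumerate}
\item Round the entries of $\eta_J$ to multiples of $1/n$, and call the result
$\widetilde\theta$. Solve \eqref{prog} for the columns in $J$, with
$m=Q_{JJ}^{-1}\widetilde\theta$. Denote the solution by $(\bar o,r)$, and define $h_i$
by $x(h_i)=r\bar o_i$.
\item For $i\in J$, let $\psi_i$ be the function on $(0,\infty)$ with
$\psi_i(1)=\psi_i'(1)=0$ and
\[
\psi_i''(o)=r^2\{1/T_{h_i\wedge H}(ro)-1\}.
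\]
Record $U_i=(QO)_i+\psi_i'(O_i)$ for $i\in J$.
\item For $s>0$, let $o(s)$ solve the convex problem
\[
\underset{o>0}{\text{minimize}}\ \ \tfrac12o\tp Qo+\sum_{i\in J}\{\psi_i(o_i)-U_io_i\}
\quad\text{subject to}\quad o_j=s,\ \ o_{I\setminus j}=O_{I\setminus j}.
\]
\item Report $\CI_j(w_j)$, where $w_j$ is the density on $(0,\infty)$ given by
\[
w_j(s)\propto\frac{\exp\{-\frac12o(s)\tp Qo(s)+\eta\tp o(s)\}}
{\det\{Q_{JJ}+\diag(\psi_i''(o_i(s)))\}}.
\]
\end{enumerate}
If $J$ is empty, Steps 1 and 2 are skipped and the determinant is $1$. The path $o(s)$
passes through $O$. Unlike a line, it bends away from the faces of the orthant and
exists for all $s>0$. For each $s$ the integrals over $\Delta$ in \eqref{pivot} are
Gaussian, so only one-dimensional integrals along the path remain.

\begin{theorem}\label{t:exact}
Let $X$ be any matrix for which $X_E$ has full column rank. For all $\mu$, $\sigma$,
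$\lambda$ and every $j\in E$,
\[
\Prob\big(\beta_j\in\CI_j(w_j)\big)=1-\alpha .
\]
Almost surely, $\CI_j(w_j)$ is no longer than the data splitting interval.
\end{theorem}

\begin{theorem}\label{t:eff}
Under Assumption D, on $\Omega$, let $E$ be admissible, $\|\mu\|^2\le\kappa n$ and
$\lambda\le n$. Let $\mathrm{err}_j$ be the larger of the two distances between
corresponding endpoints of $\CI_j(w_j)$ and of the oracle interval. Then
\[
\frac1d\sum_{j\in E}\E\KL(w_j\,\|\,\pi_j)\le Cn^{-c},\qquad
\frac1d\sum_{j\in E}\Prob(\mathrm{err}_j>Cn^{-c})\le Cn^{-c}.
\]
\end{theorem}

The first bound says that, on average over $j$, the path carries almost no information
about the position of $O$ on it.

\section{Inference Post Multiple Queries}\label{s:multi}

Run \eqref{query} $L$ times with independent randomizations. As in \cite{PT}, condition
on the signed supports $E^{(l)}$ and on the subgradients $\gamma^{(l)}$ of the penalty,
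and let $E$ be the union of the supports. Define $Q$, $\rho_j$, $\beta$ and
$\widehat\beta$ from the unsigned columns in $E$, and put
$m^{(l)}=\widehat\beta-Q^{-1}\gamma^{(l)}_E$. Replace $p_j$ in \eqref{pivot} by
\begin{equation}\label{multi}
\exp\Big\{\frac{\Delta(b-\widehat\beta_j)}{\sigma^2}-\frac{\Delta^2}{2\sigma^2\rho_j}\Big\}
\prod_{l=1}^L\exp\Big\{-\Delta m_j^{(l)}-\frac{\Delta^2}{2\rho_j}\Big\}M_j^{(l)}(\Delta).
\end{equation}
Here $M_j^{(l)}=1$ if $j\notin E^{(l)}$. Otherwise
$M_j^{(l)}(\Delta)=M_\nu(\pm\Delta)$, where the sign is that of variable $j$ in query
$l$, and $\nu$ is the law $\widehat\nu_j$ computed for that query alone. The $L$ convex
problems are thus separate. The oracle uses the true marginals instead.

\begin{theorem}\label{t:multi}
Under Assumption D, on $\Omega$, if $L\le\kappa$ and the union $E$ is admissible, then
both parts of Theorem~\ref{t:ci} hold for the intervals defined by \eqref{multi}.
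\end{theorem}

\section{Discussion}\label{s:disc}

The barrier problem of \cite{PT} was motivated by a large deviations bound. With the
barrier $\B$ and a free scale, it becomes an accurate description of the selective law
in high dimensions. With a change of variables, it yields an exact pivot.

The results have several limits. Errors are Gaussian with known variance, and the
isotropic randomization used in the simulations of \cite{PT} is not covered. Exactness
holds for any design with independent selected columns, but agreement with the oracle
is proved only for designs with independent entries, and only for all but a vanishing
fraction of coefficients. The exponent $c$ is small and has not been optimized. We
report no numerical experiments. Matching the oracle for correlated designs without
sampling remains open.

\appendix
\section{Proofs}

\subsection{Standard inequalities}

Call a law \emph{$a$-regular} if it has a density $e^{-\Psi}$ on a convex set, with
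$\Psi(v)-a\|v\|^2/2$ convex. Marginals and conditionals of such a law are $a$-regular
\cite{BL}. If $Z\sim\nu$ is $a$-regular and $\pi$ is another smooth density on the same
set, then \cite{BL,BoL}
\begin{gather}
\Var f(Z)\le a^{-1}\E\|\nabla f(Z)\|^2,\qquad
\E e^{v\tp(Z-\E Z)}\le e^{\|v\|^2/(2a)},\label{PI}\\
a^2\W_2(\pi,\nu)^2\le2a\KL(\pi\|\nu)\le\int\|\nabla\log(\pi/\nu)\|^2d\pi.\label{LSI}
\end{gather}
It follows that $\Cov(\pi_\eta)\preceq Q^{-1}$. Also $\pi_j$ is $\rho_j$-regular,
because $Q\succeq\rho_je_je_j\tp$. For admissible $E$, the law $\pi_\eta$ is
$1/\kappa$-regular, and \eqref{LSI} gives
\begin{equation}\label{lip}
\W_2(\pi_\eta,\pi_{\eta'})\le\kappa\|\eta-\eta'\|,\qquad
\KL(\pi_\eta\|\pi_{\eta'})\le\kappa\|\eta-\eta'\|^2/2 .
\end{equation}
Integration by parts under $\pi_\eta$ gives
\begin{equation}\label{ibp}
\E(QO-\eta)_j=\pi_j(0),\qquad \E\,O_j(QO-\eta)_j=1 .
\end{equation}
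We use the Hanson--Wright inequality \cite{RV} in the following form. If $Z$ has
independent centered coordinates with $\E e^{Z_i^2/\kappa}\le2$, then
$|Z\tp AZ-\E Z\tp AZ|\le C(\|A\|_F\sqrt t+\|A\|t)$ with probability at least
$1-2e^{-t}$. In statements about $\Omega$ we may assume $n\ge C$.

\subsection{Results that hold for every design}

\begin{proof}[Proof of Proposition~\ref{p:cvx}]
At $e^v=x(h)$, the derivative of $v\mapsto\B(e^v)$ is $-x(h)g(h)=V(h)-1$. The function
$V$ increases from $0$ to $1$ \cite{Sam}. So $\B(e^v)$ is convex and decreasing, and
its composition with the concave function $\log r+\log o$ is convex. Also $\B>0$ and
$\B(0+)=\infty$. Hence $F$ is strictly convex and has compact sublevel sets in the open
orthant. The equation $\nabla F=0$ is \eqref{stat}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:piv}]
(i) Adding $\Delta$ to $\eta_j$ adds $\Delta Q^{-1}e_j$ to $\widehat\beta$ and to $m$.
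This multiplies \eqref{joint} by
\[
\exp\Big\{\frac{\Delta(\beta_j-\widehat\beta_j)}{\sigma^2}
-\frac{\Delta^2}{2\sigma^2\rho_j}+\Delta(o_j-m_j)-\frac{\Delta^2}{2\rho_j}\Big\}.
\]
For fixed $\eta_{-j}$, the level sets of $A$ do not depend on $\eta_j$. Integrating $o$
over a level set gives $p_j(\Delta)$ with $b=\beta_j$, up to a factor free of $\Delta$.
For integrability, \eqref{PI} gives
$\E[M_\nu(\Delta)\mid y]=M_{\pi_j}(\Delta)\le e^{u_j\Delta+\Delta^2/(2\rho_j)}$. So
almost surely $p_j$ is integrable for all integers $b$, and hence for all $b$.

(ii) Let $v=\rho_j/(1+\sigma^{-2})$ and
$Z=\sqrt v\,\{(b-\widehat\beta_j)/\sigma^2-m_j+s\}$. Integrating over $\Delta$ shows
that $P=1-\Piv_j(b;\nu)$ is the mean of $\Phi(Z)$ under the law proportional to
$e^{Z^2/2}\nu(ds)$. Therefore
\[
\frac{dP}{db}=\frac{\sqrt v}{\sigma^2}\,\E[\phi(Z)+Z\{\Phi(Z)-P\}]
\ge\frac{\sqrt v}{\sigma^2}\,\phi(\Phi^{-1}(P)),
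\]
since the integrand is smallest at $Z=\Phi^{-1}(P)$. Thus $\Phi^{-1}(P)$ increases in
$b$ with slope at least $\sqrt v/\sigma^2$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:exact}]
The functions $\psi_i$ depend on the data only through $\eta_J$, so
$A=(O_{I\setminus j},U)$ is a function of $(O,\eta_{-j})$. They are convex, and
$\psi_i'(0+)=-\infty$ because $T_h(s)\le x(h)s$. Consequently the problem in Step 3 has
a unique interior solution for every $U\in\R^J$. For fixed $o_I$, the map
$o_J\mapsto U$ is therefore a diffeomorphism from the open orthant onto $\R^J$, with
Jacobian matrix $Q_{JJ}+\diag(\psi_i'')$. By a change of variables, $w_j$ is the density
of $O_j$ given $(y,A)$. Apply Proposition~\ref{p:piv}.
\end{proof}

\subsection{The event $\Omega$}

For an admissible set $J$, let $\pi^J_\theta$ be the law proportional to
$\exp(-\frac12o\tp Q_{JJ}o+\theta\tp o)$ on the positive orthant of $\R^J$. Let
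$\Gamma_J(\theta)$ be its covariance. Define the grid
\[
\mathcal N_J=\{\theta\in n^{-20}\mathbb Z^J:\|\theta\|\le2n^3\},\qquad
|\mathcal N_J|\le n^{C|J|}.
\]

\begin{lemma}\label{l:net}
For every $\theta\in\R^J$ there is $\theta'\in\mathcal N_J$ with
$\|\Gamma_J(\theta)-\Gamma_J(\theta')\|\le C/n$.
\end{lemma}

\begin{proof}
Let $\hat o$ be the mode of $\pi^J_\theta$, and put $f=Q_{JJ}\hat o-\theta$. Then
$\hat o\ge0$, $f\ge0$ and $f_i\hat o_i=0$. Conversely, each such pair comes from one
$\theta$. If $O\sim\pi_\theta^J$, then $Z=O-\hat o$ has density proportional to
$\exp(-\frac12z\tp Q_{JJ}z-f\tp z)$ on $\{z>-\hat o\}$. By \eqref{ibp},
\begin{equation}\label{mode}
\E Z\tp Q_{JJ}Z+f\tp\E O\le|J| .
\end{equation}

First replace $f_i$ by $n^2$ on the set $A=\{i:f_i>n^2\}$. Before and after this
change, \eqref{mode} gives $\sum_{i\in A}\E O_i\le1/n$. A nonnegative log-concave
variable satisfies $\E O_i^2\le2(\E O_i)^2$, so $\E\|O_A\|^2\le2/n^2$. The law of the
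other coordinates given $O_A$ is unchanged, and by \eqref{lip} it is
$\kappa^2$-Lipschitz in $O_A$ for $\W_2$. So the law moves by at most $C/n$ in $\W_2$,
and its covariance moves by at most $C/n$.

Next replace each $\hat o_i$ by $\hat o_i\wedge n^2$. This conditions $Z$ on an event
whose complement has probability at most $\kappa n^{-3}$, by \eqref{mode}. Centered
unit linear forms have bounded fourth moments by \eqref{PI}, so the covariance moves by
at most $Cn^{-3/2}$.

The new parameter has norm at most $(\kappa+1)n^{5/2}$. Round it to the grid and use
\eqref{lip}.
\end{proof}

For each admissible signed $J$, let $\mathcal F_J$ consist of the following symmetric
$n\times n$ matrices:
\begin{enumerate}
\item[(a)] $\Id-X_J\Gamma_J(\theta)X_J\tp$, for $\theta\in\mathcal N_J$;
\item[(b)] $\Id-X_J(Q_{JJ}+D)^{-1}X_J\tp$, for diagonal $D$ with every
$(1+D_i)^{-1}\in\{1/n,2/n,\dots,1\}$;
\item[(c)] $X_J\Sigma_J(\widetilde\theta,\theta)X_J\tp/(CH^2)$, for
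$\widetilde\theta,\theta\in\mathcal N_J$, with $\Sigma_J$ defined in
Section~\ref{a:eff}.
\end{enumerate}
Put $\mathcal F_\emptyset=\{\Id\}$. These are at most $n^{C|J|}$ matrices, and they
depend only on $X_J$. Each has norm at most $1$. For (c) this follows from
Lemma~\ref{l:op}, whose proof does not use $\Omega$.

\begin{lemma}\label{l:design}
There is an event $\Omega$ of probability at least $1-C/n$ on which the following
holds. For every admissible $E$, every partition $E=I\cup J$ with
$|I|\le\lceil\sqrt d\rceil$, and every $M\in\mathcal F_J$,
\begin{equation}\label{HW}
\big\|X_I\tp MX_I-n^{-1}\tr(M)\,\Id\big\|_F^2\le C\,\frac dn\log^2(np).
\end{equation}
The bound also holds for the matrices in (a) with any $\theta\in\R^J$, and for those in
(b) with any diagonal $D\succeq0$.
\end{lemma}

\begin{proof}
Fix disjoint signed sets $I$ and $J$, and condition on $X_J$. For a symmetric matrix
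$A$ with $\|A\|_F=1$, the quantity $\tr(AX_I\tp MX_I)$ is a quadratic form in the
entries of $\sqrt nX_I$ with matrix $A\otimes M/n$. Its mean is $\tr(A)\tr(M)/n$. By
Hanson--Wright, it deviates from this mean by more than $C(\sqrt{t/n}+t/n)$ with
probability at most $2e^{-t}$.

For each $d\le n$ there are at most $(4p)^d$ pairs $(I,J)$ and at most $n^{Cd}$
matrices $M$. A $1/2$-net of the matrices $A$ has at most $5^{|I|^2}\le5^{4d}$
elements. A union bound with $t=C'd\log(np)$, summed over $d$, proves \eqref{HW}.

The extension of (a) follows from Lemma~\ref{l:net}. For (b), write
$G=(Q_{JJ}+D)^{-1}$ and $G'=(Q_{JJ}+D')^{-1}$. Then
\[
G-G'=G(\Id+D)\{(\Id+D)^{-1}-(\Id+D')^{-1}\}(\Id+D')G'.
\]
Since $GD=\Id-GQ_{JJ}$, the outer factors are bounded. A grid point $D'$ therefore
gives $\|G-G'\|\le C/n$.
\end{proof}

\subsection{Marginals and estimates}

Fix an admissible $E$ and $\eta\in\R^d$, and let $O\sim\pi_\eta$. Put
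\[
q=1-n^{-1}\tr\{Q\Cov(O)\}\in[1/\kappa,1].
\]
Use the blocks of Section~\ref{s:exact}. Let $e^{-\Psi_I}$ be the density of $O_I$, and
for $j\in I$ put $\epsilon_j^2=\Var\{\partial_j\Psi_I(O_I)-qO_j\}$.

\begin{lemma}\label{l:score}
On $\Omega$, $\sum_{j\in E}\epsilon_j^2\le Cd\delta^2$.
\end{lemma}

\begin{proof}
Given $O_I=o_I$, the vector $O_J$ has law $\pi^J_\theta$ with
$\theta=\eta_J-Q_{JI}o_I$. Differentiating the marginal density twice gives
\[
\nabla^2\Psi_I(o_I)=X_I\tp\{\Id-X_J\Gamma_J(\theta)X_J\tp\}X_I .
\]
By Lemma~\ref{l:design}, for every $o_I$ this is close to $\bar q(o_I)\Id$ in the sense
of \eqref{HW}, where $\bar q(o_I)=1-n^{-1}\tr\{Q_{JJ}\Gamma_J(\theta)\}$.

We compare $\bar q$ with $q$. The square root of $\tr\{Q_{JJ}\Gamma_J(\theta)\}$ is the
$L^2(\pi_\theta^J)$ norm of the centered vector $X_JO_J$. It is at most $\sqrt n$, and
by \eqref{lip} it is $C$-Lipschitz in $\theta$. So $\bar q$ is $Cn^{-1/2}$-Lipschitz,
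and $\Var\bar q(O_I)\le C/n$ by \eqref{PI}. The map $o_I\mapsto\E[O\mid O_I=o_I]$ is
$C$-Lipschitz as well. By the law of total covariance,
\[
0\le\E\bar q(O_I)-q=n^{-1}\tr\{Q\Cov(\E[O\mid O_I])\}\le C|I|/n .
\]
Hence $\E(\bar q(O_I)-q)^2\le C/n$. Now \eqref{PI} gives
\[
\sum_{j\in I}\epsilon_j^2\le\kappa\,\E\|\nabla^2\Psi_I(O_I)-q\,\Id\|_F^2
\le C\,\frac dn\log^2(np).
\]
There are at most $2\sqrt n$ blocks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:marg}]
\emph{Step 1: each marginal is close to a truncated normal.}
Let $S_j=-(\log\pi_j)'$. Then $S_j(O_j)$ is the conditional expectation, given $O_j$,
of both $\partial_j\Psi_I(O_I)$ and $(QO-\eta)_j$. Let $\epsilon_j(a)$ be the standard
deviation of $S_j(O_j)-aO_j$, so that $\epsilon_j(q)\le\epsilon_j$. Let $\nu_j^a$ be the
density on $(0,\infty)$ proportional to $\exp[-as^2/2+\{au_j-\pi_j(0)\}s]$. By
\eqref{ibp}, $(\log(\pi_j/\nu_j^a))'$ has mean zero under $\pi_j$. So \eqref{LSI} gives
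\begin{equation}\label{close}
\W_2(\pi_j,\nu_j^a)\le\epsilon_j(a)/a .
\end{equation}

\emph{Step 2: an almost stationary point of $F$.}
Let $r=\sqrt q$, and let $\tilde u_j$ be the mean of $\nu_j^q$. By \eqref{close},
$|\tilde u_j-u_j|\le\kappa\epsilon_j$. The density of $\nu_j^q$ at zero is
$-r\B'(r\tilde u_j)$. By integration by parts it also equals
$\pi_j(0)+q(\tilde u_j-u_j)$. Together with \eqref{ibp} and $x\B'(x)=V-1$, this gives
\[
\nabla_oF(\tilde u,r)=(Q-q\,\Id)(\tilde u-u),\qquad
r\,\partial_rF(\tilde u,r)=\sum_jq\Var(\nu_j^q)-\tr\{Q\Cov(O)\}.
\]
The $j$th diagonal entry of $Q\Cov(O)$ is $\Cov(S_j(O_j),O_j)$, which is within
$C\epsilon_j$ of $q\Var(O_j)$. By \eqref{close} it is also within $C\epsilon_j$ of
$q\Var(\nu_j^q)$. Lemma~\ref{l:score} now yields
\begin{equation}\label{grad}
\|\tilde u-u\|^2+\|\nabla_oF(\tilde u,r)\|^2+n^{-1}\{\partial_rF(\tilde u,r)\}^2\le Cd\delta^2 .
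\end{equation}

\emph{Step 3: convexity.}
By Proposition~\ref{p:cvx}, $F-\|o\|^2/(2\kappa)-nr^2/2$ is convex. Therefore
\begin{equation}\label{strong}
\kappa^{-1}\|\tilde u-o^*\|^2+n(r-r^*)^2
\le\kappa\|\nabla_oF(\tilde u,r)\|^2+n^{-1}\{\partial_rF(\tilde u,r)\}^2 .
\end{equation}
So $\|o^*-u\|^2\le Cd\delta^2$ and $|(r^*)^2-q|\le C\delta$.

Finally, $\epsilon_j(a)^2$ is a convex quadratic in $a$. Its minimizer is
$\Cov(S_j(O_j),O_j)/\Var(O_j)$, which is at least $\rho_j$ because $S_j'\ge\rho_j$.
Hence $\epsilon_j(a_j)\le\epsilon_j((r^*)^2)\le\epsilon_j+C\delta$. Truncated normal
laws with the same precision are stochastically ordered, so their $\W_1$ distance is
the difference of their means. Since $a_j\ge1/\kappa$ by \eqref{stat}, \eqref{close}
gives
\[
\W_1\big(\pi_j,\nu(o_j^*,a_j)\big)\le2\kappa(\epsilon_j+C\delta)+|u_j-o_j^*| .
\]
Square and sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:est}]
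The first bound follows from $\|o^*-u\|^2\le Cd\delta^2$. For the second, put
$\varsigma=\sqrt{1+\sigma^2}$. The MLE exists and is unique, since the laws of
$\widehat\beta$ form a full exponential family with support $\R^d$. Under the parameter
value $\widehat\beta^{\rm mle}$, the marginal law of $O/\varsigma$ is $\pi_{Qm'}$, where
$m'=(\widehat\beta^{\rm mle}-\lambda Q^{-1}\mathbf 1)/\varsigma$. Let $u'$ be its mean.
The likelihood equation is
$(\widehat\beta-\widehat\beta^{\rm mle})/\sigma^2=(u'-m')/\varsigma$. It rearranges to
\[
\widehat\beta^{\rm mle}=\widehat\beta+\sigma^2(m-\varsigma u'),\qquad
\varsigma u'-m=(u'-m')/\varsigma .
\]
Since \eqref{grad} holds for every $m$, we may apply it at $m'$ to obtain a point
$(\tilde u,r)$. Let $F_{m'}$ be the objective \eqref{prog} at $m'$, and let $F^\dagger$
be the objective that defines $o^\dagger$. Then
$\partial_rF^\dagger(\varsigma\tilde u,r)=\partial_rF_{m'}(\tilde u,r)$ and
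\[
\nabla_oF^\dagger(\varsigma\tilde u,r)
=\varsigma^{-1}\nabla_oF_{m'}(\tilde u,r)+(\varsigma-\varsigma^{-1})Q(\tilde u-u').
\]
Inequality \eqref{strong} for $F^\dagger$ gives
$\|o^\dagger-\varsigma u'\|^2\le Cd\delta^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:no}]
Take $\varsigma=\sqrt{1+\sigma^2}$ for the MLE and $\varsigma=1$ for the unbiased
estimate. Given $h\in\R^d$, define
\[
r^2=1-n^{-1}\textstyle\sum_jV(h_j),\qquad o_j=\varsigma x(h_j)/r,\qquad f_j=rg(h_j)/\varsigma .
\]
As in \eqref{stat}, $(o,r)$ solves the problem with barrier $\B(ro_j/\varsigma)$ at
$m=o-Q^{-1}f$. Every $m$ arises from some $y$.

We compare two vectors $h$. The first is $h=0$. The second equals $-\varepsilon$ on a
set $A$ of $\lfloor d/2\rfloor$ indices, and equals $h'\in[0,1]$ elsewhere. Let $r_1$
and $r_2$ be the two values of $r$. If $h'=0$, then $r_2>r_1$. If $h'=1$, then
$r_1^2-r_2^2\ge c-C\varepsilon$, because $d\ge n/\kappa$. For a small constant
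$\varepsilon$ we can thus choose $h'$ so that $r_2=r_1e^{-0.6\varepsilon}$. Now
$(\log x)'(0)<0.46$ and $(\log g)'(0)<-0.79$. So for $j\in A$, both $o_j$ and $f_j$ are
larger in the second case, by at least $c$.

For a separable barrier, $f_j^B=\{Q(o^B-m)\}_j$ equals $-B_j'(o_j^B)$, a nonincreasing
function of $o^B_j$. Hence $o_j^B$ and $f_j^B$ cannot both increase. For each $j\in A$,
then, $|o_j^B-o_j|+|f_j^B-f_j|\ge c/2$ in one of the two cases. Since
$f^B-f=Q(o^B-o)$, one of the cases has $\|o^B-o\|^2\ge cd$. Theorem~\ref{t:est}
completes the proof.
\end{proof}

\subsection{Intervals}

\begin{lemma}\label{l:stab}
Suppose $e^{-C\Delta^2}\le K(\Delta)\le e^{-c\Delta^2}$, and let
$P(z)=\int_{-\infty}^0e^{z\Delta}K/\int e^{z\Delta}K$. Define $\widehat P$ in the same
way from a function $\widehat K>0$ with finite Laplace transform. There is $z_0\le C$
with the following property. If
$\mathcal D=\int e^{z_0|\Delta|}|K-\widehat K|\,d\Delta\le c$, then the points where $P$
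and $\widehat P$ equal $\alpha/2$ are within $C\mathcal D$ of each other, and likewise
for $1-\alpha/2$. These points lie in $[-z_0,z_0]$, and $c\le-P'\le C$ there.
\end{lemma}

\begin{proof}
The bounds on $K$ give $z_0\le C$ with $P(-z_0)\ge1-\alpha/4$ and $P(z_0)\le\alpha/4$.
Under the density proportional to $e^{z\Delta}K$, the number $-P'(z)$ is the covariance
of $\Delta$ and $1\{\Delta>0\}$. It lies between $\Prob(\Delta>1)\Prob(\Delta<0)$ and
$\E|\Delta|$, hence in $[c,C]$ for $|z|\le z_0$. On the same range
$|P-\widehat P|\le C\mathcal D$. Both functions are strictly decreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ci}]
Put $z=(b-\widehat\beta_j)/\sigma^2+u_j-m_j$. Then $p_j(\Delta)=e^{z\Delta}K_\nu(\Delta)$,
where
\[
K_\nu(\Delta)=e^{-\Delta^2/(2\sigma^2\rho_j)}k_\nu(\Delta),\qquad
k_\nu(\Delta)=e^{-u_j\Delta-\Delta^2/(2\rho_j)}M_\nu(\Delta).
\]
By Jensen's inequality and \eqref{PI}, $e^{-\Delta^2/(2\rho_j)}\le k_{\pi_j}\le1$. So
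Lemma~\ref{l:stab} applies to $K=K_{\pi_j}$, and the oracle interval has length in
$[c,C]$.

Let $\omega_j=\W_1(\pi_j,\widehat\nu_j)$, and suppose $\omega_j\le1$. Since
$\widehat\nu_j$ is $\rho_j$-regular, $k_{\widehat\nu_j}\le e^{|\Delta|}$. Let $f(s)$ be
the absolute difference of the two distribution functions at $u_j+s$. Then
$\int f=\omega_j$, and $f(s)\le Ce^{-cs^2}$ by \eqref{PI}. By Cauchy--Schwarz,
$|\Delta|\int e^{\Delta s}f(s)\,ds\le C\omega_j^{1/2}e^{C\Delta^2}$. Hence
\begin{equation}\label{two}
|k_{\widehat\nu_j}-k_{\pi_j}|\le C\min\{e^{|\Delta|},\ \omega_j^{1/2}e^{C\Delta^2}\}.
\end{equation}
Bound the minimum by a geometric mean that puts a small constant weight on the second
term. The Gaussian factor in $K_\nu$ then gives $\mathcal D\le C\omega_j^c$. By
Theorem~\ref{t:marg}, $\omega_j\le\delta^{1/2}$ for all but a fraction $C\delta$ of the
indices. This proves (i).

For (ii), suppose the endpoints for index $j$ are within $Cn^{-c}$ as above, and that
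exactly one of the two intervals covers $\beta_j$. By Lemma~\ref{l:stab},
$\Piv_j(\beta_j;\pi_j)$ is then within $Cn^{-c}$ of $\alpha/2$ or of $1-\alpha/2$. This
pivot is uniform, so that event has probability at most $Cn^{-c}$. Average over $j$ and
use (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:multi}]
Let $v^{(l)}\in\R^E$ be the $l$th solution. The K.K.T.\ conditions give
$Q^{-1}X_E\tp\zeta^{(l)}=v^{(l)}-m^{(l)}$. For fixed $y$, this is an affine bijection
between the left side and the pair consisting of the active coefficients and
$\gamma^{(l)}_{E\setminus E^{(l)}}$. Given $\gamma^{(l)}_E$, the rest of the
subgradient depends only on projections orthogonal to $X_E$. So the conditional density
is \eqref{joint} with its second factor replaced by
$\prod_l\exp\{-\frac12(v^{(l)}-m^{(l)})\tp Q(v^{(l)}-m^{(l)})\}$, restricted to the
observed supports and signs.

Given $y$, the solutions are thus independent, and each has its single-query law. The
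calculation in Proposition~\ref{p:piv} gives \eqref{multi} with the true marginals.
Each nonempty $E^{(l)}$ is admissible, and its value of $\rho_j$ is at least that of
$E$. Each factor, once centered at its true mean, therefore obeys the bounds on $k$ in
the preceding proof, including \eqref{two}. Replace the $L$ factors one at a time, and
conclude as before.
\end{proof}

\subsection{The cost of conditioning on the path}\label{a:eff}

Fix an admissible $J$ and $\widetilde\theta,\theta\in\R^J$. Build $\bar o$, $r$, $h_i$
and $\psi_i$ from $\widetilde\theta$ as in Algorithm 2. By \eqref{stat},
$1/\kappa\le r^2\le1$. For $o$ in the orthant of $\R^J$, put
\[
t_i=T_{h_i\wedge H}(ro_i),\quad \mathsf T=\diag(t_i),\quad
D_i=\psi_i''(o_i)=r^2(t_i^{-1}-1),\quad G=(Q_{JJ}+D)^{-1}.
\]
Write $D_i'=\psi_i'''(o_i)$. From $GD=\Id-GQ_{JJ}$ and \eqref{stein},
\begin{equation}\label{GT}
\|G\mathsf T^{-1}\|\le C,\qquad |D_i'|\le CH/t_i^2 .
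\end{equation}
Define
\[
Y=o-G\{Q_{JJ}o-\theta+(D_i'G_{ii})_{i\in J}\},
\]
and let $\Sigma_J(\widetilde\theta,\theta)$ be the covariance of $Y$ when
$o\sim\pi^J_\theta$. The next two lemmas show that $Y$ is an unbiased estimate of the
mean of $\pi_\theta^J$, and that it is nearly constant when $\theta$ is near
$\widetilde\theta$.

\begin{lemma}\label{l:op}
Under $\pi_\theta^J$, $\E Y=\E o$ and $\|\Sigma_J(\widetilde\theta,\theta)\|\le CH^2$.
\end{lemma}

\begin{proof}
Fix a unit vector $v$ and consider the vector field $\xi=Gv$. Its Jacobian matrix is
$\nabla\xi=-G\diag(D_i'\xi_i)$. With
$\mathcal A\xi=\operatorname{div}\xi-(Q_{JJ}o-\theta)\tp\xi$, we get
$v\tp Y=v\tp o+\mathcal A\xi$.

We have $G=\{\mathsf TQ_{JJ}+r^2(\Id-\mathsf T)\}^{-1}\mathsf T$, and the inverse here
is bounded by \eqref{GT}. So $\xi$ extends smoothly to the closed orthant, with bounded
first and second derivatives. On the face $o_i=0$ we have $t_i=0$, hence $\xi_i=0$ by
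symmetry of $G$. The $i$th coordinate of $(\nabla\xi)\xi$ then vanishes on that face
too. Thus integration by parts with either field has no boundary terms. It gives
$\E\mathcal A\xi=0$ and $\E(\mathcal A\xi)^2=-\E\,\xi\tp\nabla(\mathcal A\xi)$. Direct
differentiation shows that
\[
\xi\tp\nabla(\mathcal A\xi)=\mathcal A\{(\nabla\xi)\xi\}-\tr\{(\nabla\xi)^2\}-\xi\tp Q_{JJ}\xi ,
\]
and the first term on the right has mean zero. Finally, by \eqref{GT},
\[
\tr\{(\nabla\xi)^2\}\le\|G\mathsf T^{-1}\|^2\sum_i(t_iD_i'\xi_i)^2
\le CH^2\|\mathsf T^{-1}Gv\|^2\le CH^2 .
\]
Since $\xi\tp Q_{JJ}\xi\le\kappa$ and $\Var(v\tp o)\le\kappa$, the claim follows.
\end{proof}

\begin{lemma}\label{l:tr}
Put $\Lambda=n\delta^2+\|\theta-\widetilde\theta\|^2$. On $\Omega$,
\[
\tr\Sigma_J(\widetilde\theta,\theta)\le\E\|Y-\bar o\|^2\le CH^4\Lambda,\qquad
\E\|Y-\bar o\|^4\le C(H^2n+\Lambda)^2 .
\]
\end{lemma}

\begin{proof}
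Let $\omega_i$ be the $\W_1$ distance between the $i$th marginal of $\pi_\theta^J$ and
$\nu(\bar o_i,r^2)$. Theorem~\ref{t:marg} for $J$, together with \eqref{lip}, gives
\begin{equation}\label{om}
\|\E o-\bar o\|^2\le\sum_i\omega_i^2\le C\Lambda .
\end{equation}

\emph{Step 1: an identity.}
By \eqref{stat}, $(Q_{JJ}\bar o-\widetilde\theta)_i=rg(h_i)$. Hence
$Y-\bar o=G(\theta-\widetilde\theta)+G\mathsf T^{-1}R$, where
\[
R_i=t_i\{D_i(o_i-\bar o_i)-rg(h_i)-D_i'G_{ii}\}.
\]
Write $G_{ii}=1/(q_i+D_i)$. The Schur complement formula shows that
$q_i\in[1/\kappa,\kappa]$. Let $R_i^0$ be $R_i$ with $q_i$ replaced by $r^2$. By
\eqref{GT}, $|R_i-R_i^0|\le CH|q_i-r^2|$. By \eqref{stein},
\[
R_i^0/r=(1-t_i)\{x(h_i\wedge H)-x(h_i)\}+t_i\{g(h_i\wedge H)-g(h_i)\}.
\]
So $R_i^0=0$ when $h_i\le H$. This cancellation is the reason for the choice of
$\psi_i$.

\emph{Step 2: indices with $h_i>H$.}
Put $s=ro_i$ and $z=|s-x(h_i)|$. Then $0\le x(h_i)-x(H)\le z+(s-H)_+$. Since
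$1-t_i=g(H)/g(H-s)$ and $g(H-s)\ge s-H$, we have $(1-t_i)(s-H)_+\le g(H)$. If
$s\ge H/2$, then $1-t_i\le e^{-3H^2/8}$. If $s<H/2$, then $z\ge H/2$. Therefore
\[
|R_i^0|\le2g(H)+z\big(e^{-3H^2/8}+1\{z\ge H/2\}\big).
\]
By \eqref{PI}, $\E z^21\{z\ge H/2\}\le C(\E o_i-\bar o_i)^2+Ce^{-cH^2}$. With
\eqref{om} and $H=\log n$, this gives $\E\|R^0\|^2\le C\Lambda$. We also obtain the
pointwise bound
\[
\|Y-\bar o\|\le C(\|\theta-\widetilde\theta\|+H\sqrt n+\|o-\bar o\|),
\]
which gives the fourth moment. It remains to prove
$\E\sum_i(q_i-r^2)^2\le CH^2\Lambda$.

\emph{Step 3: the $q_i$ are nearly equal.}
Put
\[
\hat q=\frac1n\tr(\Id-X_JGX_J\tp)=1-\frac1n\sum_i\frac{q_i}{q_i+D_i}\ \ge\ \frac1\kappa .
\]
Partition $J$ into blocks as in Section~\ref{s:exact}. For a block $A$, let $M$ be the
matrix of type (b) for $J\setminus A$ and the present $D$, and let $N=X_A\tp MX_A$.
Block inversion gives $(G_{AA})^{-1}=N+D_A$, and the eigenvalues of $N$ lie in
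$[1/\kappa,\kappa]$. A second Schur complement gives, for $i\in A$,
\[
|q_i-N_{ii}|\le\kappa\sum_{k\ne i}N_{ik}^2\le\kappa^2\Big(\sum_{k\ne i}N_{ik}^2\Big)^{1/2}.
\]
The difference between $M$ and $\Id-X_JGX_J\tp$ has rank at most $|A|$ and norm at most
$1$, so $|\tr(M)/n-\hat q|\le|A|/n$. Summing \eqref{HW} over the blocks yields
$\sum_i(q_i-\hat q)^2\le Cn\delta^2$ for every $o$.

\emph{Step 4: $\hat q$ is close to $r^2$.}
The function $f(a)=a-1+n^{-1}\sum_ia/(a+D_i)$ has $f'\ge1$. By Step 3,
$|f(\hat q)|\le C\delta$. So $|\hat q-r^2|\le C\delta+|f(r^2)|$. By \eqref{stat},
\[
f(r^2)=\frac1n\sum_i\{t_i-V(h_i)\}.
\]
Each $t_i$ is $CH$-Lipschitz in $o_i$, so $\Var f(r^2)\le CH^2/n$ by \eqref{PI}. Under
$\nu(\bar o_i,r^2)$, the mean of $t_i$ is $V(h_i)$ if $h_i\le H$. If $h_i>H$, then by
monotonicity this mean and $V(h_i)$ both lie in $[V(H),1]$, an interval of length at
most $C/n$. Hence $|\E t_i-V(h_i)|\le CH\omega_i+C/n$. By \eqref{om},
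$\E f(r^2)^2\le CH^2\Lambda/n$. Steps 3 and 4 together give the required bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:eff}]
Let $j\in I$ and $\theta=\eta_J-Q_{JI}O_I$. Differentiating the optimality condition in
Step 3 of Algorithm 2 gives $do_J/ds=-GQ_{Jj}$. Consequently, with $Y$ evaluated at
$O_J$,
\[
(\log w_j)'(O_j)=\eta_j-Q_{jI}O_I-Q_{jJ}Y
=-\partial_j\Psi_I(O_I)-Q_{jJ}(Y-\E[Y\mid y,O_I]),
\]
where the second equality uses Lemma~\ref{l:op}. Recall that
$(\log\pi_j)'(O_j)=-\E[\partial_j\Psi_I(O_I)\mid y,O_j]$, and that $w_j$ is a
conditional density of $O_j$. Put $M_I=X_J\Sigma_J(\widetilde\theta,\theta)X_J\tp$, with
$M_I=0$ if $J$ is empty. Then \eqref{LSI} gives
\begin{equation}\label{klb}
\E\KL(w_j\|\pi_j)\le\kappa\,\E\epsilon_j^2+\kappa\,\E X_j\tp M_IX_j .
\end{equation}
The first term averages to at most $C\delta^2$ by Lemma~\ref{l:score}.

We next bound the size of the data. Marginally, $O$ is a truncated normal vector with
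precision $Q/(1+\sigma^2)$. Its mode satisfies
$\hat o\tp Q\hat o=\hat o\tp(X_E\tp\mu-\lambda\mathbf 1)\le\|X_E\hat o\|\|\mu\|$. With
\eqref{mode}, this gives $\E\|O\|^2\le Cn$. Since
$(1+\sigma^2)\eta=Q\widetilde\beta+\sigma^2QO-\lambda\mathbf 1$, we also have
$\E\|\eta\|^2\le Cn^3$. Hence $\|\theta\|$ and $\|\widetilde\theta\|$ are at most $n^3$,
except on an event of probability at most $Cn^{-3}$. On that event,
$X_j\tp M_IX_j\le CH^2$ by Lemma~\ref{l:op}.

Off that event, $\widetilde\theta\in\mathcal N_J$. Rounding $\theta$ to $\mathcal N_J$
changes $Y$ by at most $Cn^{-19}$ pointwise. By \eqref{lip} and Pinsker's inequality, it
changes $\pi_\theta^J$ by at most $Cn^{-19}$ in total variation. The fourth moment in
Lemma~\ref{l:tr} is at most $Cn^{12}$, so by Cauchy--Schwarz $\Sigma_J$ changes by at
most $C/n$. Taking the trace in \eqref{HW}, for the matrices of type (c), gives
\[
\sum_{j\in I}X_j\tp M_IX_j\le\frac{|I|}n\tr M_I+CH^2\sqrt{|I|d/n}\,\log(np).
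\]
Summed over blocks and divided by $d$, the last term contributes at most $CH^2\delta$.
For the first term, note that $\|\theta-\widetilde\theta\|^2\le C(1+\|O_I\|^2)$,
$|I|/d\le2d^{-1/2}$ and $\sum_I\E\|O_I\|^2\le Cn$. Lemmas~\ref{l:op} and~\ref{l:tr}
therefore give
\[
\sum_I\frac{|I|}{dn}\,\E\tr M_I\le CH^4\min\Big\{\frac dn,\ \delta^2+d^{-1/2}\Big\}
\le CH^4(\delta^2+n^{-1/3}).
\]
With \eqref{klb} and $\delta\le Cn^{-1/20}$, this proves the first claim.

For the second, let $\tau_j=\E[\int|w_j-\pi_j|\mid y]$. Since $\E[w_j\mid y]=\pi_j$,
Cauchy--Schwarz and \eqref{PI} give, in the notation of \eqref{two},
\[
\E\big[|k_{w_j}-k_{\pi_j}|\ \big|\ y\big]\le C\min\{1,\ \tau_j^{1/2}e^{C\Delta^2}\}.
\]
As before, the quantity $\mathcal D_j$ of Lemma~\ref{l:stab} satisfies
$\E[\mathcal D_j\mid y]\le C\tau_j^c$. By the first claim and the inequalities of Pinsker
and Jensen, $d^{-1}\sum_j\E\mathcal D_j\le Cn^{-c}$. Markov's inequality and
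Lemma~\ref{l:stab} finish the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{RTO} J. Bardsley, A. Solonen, H. Haario and M. Laine. Randomize-then-optimize: a method for sampling from posterior distributions in nonlinear inverse problems. \emph{SIAM J. Sci. Comput.} 36, 2014.
\bibitem{BoL} S. Bobkov and M. Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.} 10, 2000.
\bibitem{BL} H. Brascamp and E. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 1976.
\bibitem{BE} S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. \emph{COLT}, 2015.
\bibitem{CFLM} M. Celentano, Z. Fan, L. Lin and S. Mei. Mean-field variational inference with the TAP free energy: geometric and statistical properties in linear models. Preprint, 2023.
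\bibitem{CS} A. Cohen and H. Sackrowitz. Two stage conditionally unbiased estimators of the selected mean. \emph{Statist. Probab. Lett.} 8, 1989.
\bibitem{Fathi} M. Fathi. Stein kernels and moment maps. \emph{Ann. Probab.} 47, 2019.
\bibitem{FST} W. Fithian, D. Sun and J. Taylor. Optimal inference after model selection. arXiv:1410.2597.
\bibitem{RY} D. Garc\'ia Rasines and G. A. Young. Splitting strategies for post-selection inference. \emph{Biometrika} 110, 2023.
\bibitem{HL} J. He and S. Liu. Pseudo-marginal sampling for selective inference. arXiv:2611.13492.
\bibitem{KL} D. Kivaranovic and H. Leeb. A (tight) upper bound for the length of confidence intervals with conditional coverage. arXiv:2007.12448.
\bibitem{KMTZ} F. Krzakala, A. Manoel, E. Tramel and L. Zdeborov\'a. Variational free energies for compressed sensing. \emph{ISIT}, 2014.
\bibitem{LSST} J. Lee, D. Sun, Y. Sun and J. Taylor. Exact post-selection inference, with application to the lasso. \emph{Ann. Statist.} 44, 2016.
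\bibitem{Liu} S. Liu. An exact sampler for inference after polyhedral model selection. arXiv:2308.10346.
\bibitem{LP} S. Liu and S. Panigrahi. Flexible selective inference with flow-based transport maps. arXiv:2506.01150.
\bibitem{PFT} S. Panigrahi, K. Fry and J. Taylor. Exact selective inference with randomization. \emph{Biometrika} 111, 2024. Section numbers refer to arXiv:2212.12940.
\bibitem{PT} S. Panigrahi and J. Taylor. Approximate selective inference via maximum likelihood. \emph{J. Amer. Statist. Assoc.} 118, 2023. arXiv:1902.07884.
\bibitem{Poi} Poisson geometry of selective inference in proportional dimensions. arXiv:2612.41785.
\bibitem{QS} J. Qiu and S. Sen. The TAP free energy for high-dimensional linear regression. arXiv:2203.07539.
\bibitem{RV} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, 2013.
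\bibitem{SS} M. S\'aenz and P. Sur. Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.
\bibitem{Sam} M. Sampford. Some inequalities on Mill's ratio and related functions. \emph{Ann. Math. Statist.} 24, 1953.
\bibitem{TAP} D. Thouless, P. Anderson and R. Palmer. Solution of `Solvable model of a spin glass'. \emph{Philos. Mag.} 35, 1977.
\bibitem{TT} X. Tian and J. Taylor. Selective inference with a randomized response. \emph{Ann. Statist.} 46, 2018.
\end{thebibliography}

\end{document}
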